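\documentclass[preprint,3p,authoryear,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Optimal periodic dividends with fixed transaction costs: a short proof for spectrally negative L\'evy processes with log-convex L\'evy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a company whose surplus is a spectrally negative L\'evy process, which may pay dividends only at the arrival times of an independent Poisson process, and which incurs a fixed cost at each payment. Avanzi, Lau and Wong (2021) proved that a periodic $(b_u,b_l)$ strategy is optimal when the L\'evy measure has a completely monotone density. In this paper, we give a short proof of their theorem, including the existence and uniqueness of their pair of barriers.

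The Wiener--Hopf factorisation reduces the verification to a comparison between a non-decreasing function and an average of its earlier values. No excursion theory, stochastic calculus or prior solution of the problem without costs is needed. The only assumption used is that the scale function has a convex derivative, so the proof also covers L\'evy measures with a log-convex tail. Under the same assumption it solves the problem without costs.
\end{abstract}

\begin{keyword}
Periodic dividends \sep Fixed transaction costs \sep Spectrally negative L\'evy process \sep Wiener--Hopf factorisation

JEL codes: C61 \sep G22 \sep G35
\end{keyword}

\end{frontmatter}

\section{Introduction}

Since \citet{deF57}, risk theory has assessed an insurance business by the expected present value of the dividends it can distribute before ruin, as well as by its probability of ruin. The central question is then the form of the best dividend strategy; see \citet*{AlTh09} for a survey.

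Two restrictions bring the model closer to practice. The first is that dividends are decided only from time to time. \citet*{AlChTh11} modelled this with random decision times, and the resulting strategies are called \emph{periodic}. The second is that each payment carries a \emph{fixed} cost, as in \citet*{JeSh95} and \citet{Loe09}. Small payments are then not worthwhile, and two barriers appear: an upper one, $b_u$, which triggers a payment, and a lower one, $b_l$, to which the surplus is reduced.

When the surplus is a spectrally negative L\'evy process, such simple strategies need not be optimal, and a condition on the jumps is required. \citet{Loe08} showed that a completely monotone L\'evy density suffices in the classical problem, and \citet*{LoRe10} relaxed this to a log-convex L\'evy tail. For Poissonian decision times and a completely monotone density, \citet*{NoPeYaYa18} solved the problem without costs. Under the same conditions, \citet*[Theorem 9.1 and Corollary 9.2]{AvLaWo21} added a fixed cost and proved that a uniquely specified periodic $(b_u,b_l)$ strategy is optimal.

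Their proof, the only one we know of, has several layers. The value of a $(b_u,b_l)$ strategy is computed separately for bounded and unbounded variation, in the latter case by excursion theory. The barriers come from two nested equations. The slope of the value function above $b_u$ is then compared, through a spectral representation of a second scale function, with that of the optimal value function without costs. A bound on this last slope is the main difficulty in \citet{NoPeYaYa18}. Finally, a verification lemma for the generator is applied, with regularity taken from that paper and further arguments from \citet*{AvLaWo20}.

In this paper, we prove the theorem by looking at the surplus at decision times only. The passage from one decision time to the next splits into two averages, one over higher surplus levels and one over lower levels. This gives the value of a $(b_u,b_l)$ strategy in a few lines, whatever the path variation. The barriers are read from one monotone equation. Above all, \emph{no bound on the slope above $b_u$ is needed}, and we do not prove one. It is enough to know that paying there is at least as good as waiting, which is the short Lemma \ref{L.key}. Apart from the definition of the scale function, we import two facts, neither of which involves dividends: the Wiener--Hopf factorisation, and the convexity of the derivative of the scale function. The original proof imports the latter too.

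Several of the ideas have precedents. \citet*{AlIv17} used the same splitting to relate exit problems under continuous and Poissonian observation. Lemma \ref{L.key} adapts a device from the proof of Theorem 2 in \citet{Loe08}, where the candidate is compared, inside the generator, with the barrier placed at the current surplus. Matching an area with the fixed cost is familiar in impulse control \citep*[e.g.][]{CaChTaZh06}, and dynamic programming over random decision times appears in \citet*{AlBaTh11}. Functions shaped like \eqref{E.SH} below are value functions in the problems with Parisian ruin of \citet{Ren19,Ren23}, who also transfers convexity properties from one scale function to another as in Section \ref{S.assumption}. Our contribution is to combine these ideas so that the slope estimate can be dropped.

Section \ref{S.model} sets up the model. Sections \ref{S.scale}--\ref{S.prelim} collect what we need about scale functions, and Section \ref{S.ver} gives a verification lemma. The candidate is built in Section \ref{S.value} and shown to be optimal in Sections \ref{S.key} and \ref{S.opt}. Section \ref{S.conv} lets the cost vanish, Section \ref{S.example} gives an example, and Section \ref{S.concl} concludes.

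\section{The model}\label{S.model}

Let $Y$ be a spectrally negative L\'evy process with $Y(0)=0$ whose paths are not monotone. Its L\'evy measure is $\Upsilon$ and its Laplace exponent is $\psi(\theta)=\log\E[e^{\theta Y(1)}]$, $\theta\ge0$. Under $\mathbb{P}_x$, $x\ge0$, the surplus before dividends is $X=x+Y$. The decision times $T_1<T_2<\cdots$ are the arrival times of an independent Poisson process of rate $\gamma>0$, and $T_0=0$. The two processes generate the filtration $\{\mathcal{F}(t)\}$.

A strategy $\pi$ is a sequence of $\mathcal{F}(T_i)$-measurable dividends $\xi_i\ge0$, $i\ge1$. The controlled surplus, its level just before the $i$-th decision, and the ruin time are
\[
X^\pi(t)=X(t)-\sum_{i\ge1:\,T_i\le t}\xi_i,\qquad U_i=X^\pi(T_i-),\qquad \tau^\pi=\inf\{t\ge0:X^\pi(t)<0\}.
\]
The strategy is admissible, written $\pi\in\Pi$, if no dividend exceeds the available surplus, that is, $\xi_i\le\max(U_i,0)$. Almost surely $X$ does not jump at any $T_i$, so $X^\pi(T_i)=U_i-\xi_i$.

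Fix a discount rate $\delta>0$ and a transaction cost $\kappa>0$. A dividend $\xi$ is worth $r(\xi)=(\xi-\kappa)1_{\{\xi>0\}}$ to the shareholders, and we set
\begin{equation}\label{E.value}
V_\kappa(x;\pi)=\E_x\Big[\sum_{i\ge1}e^{-\delta T_i}r(\xi_i)1_{\{T_i\le\tau^\pi\}}\Big],\qquad v_\kappa(x)=\sup_{\pi\in\Pi}V_\kappa(x;\pi).
\end{equation}
Put $\rho=\gamma/(\gamma+\delta)<1$. Since $r\ge-\kappa$ and $\E[e^{-\delta T_i}]=\rho^i$, the expectation in \eqref{E.value} is well defined and may be taken term by term.

\begin{definition}[Periodic $(b_u,b_l)$ strategy]
For $b_l\ge0$ and $b_u\ge b_l+\kappa$, the strategy $\pi_{b_u,b_l}$ is given by $\xi_i=(U_i-b_l)1_{\{U_i\ge b_u\}}$.
\end{definition}

All pairs $(b_u,b_l)$ below are understood to lie in this range.

\section{Scale functions}\label{S.scale}

For $q>0$, let $\phi_q$ be the positive root of $\psi(\theta)=q$, and write $\phi=\phi_{\gamma+\delta}>\phi_\delta$. The scale function $W=W_\delta$ is the continuous, strictly increasing function from $[0,\infty)$ to $[0,\infty)$ with
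\begin{equation}\label{E.W}
\int_0^\infty e^{-\theta x}W(x)\,dx=\frac1{\psi(\theta)-\delta},\qquad\theta>\phi_\delta;
\end{equation}
see \citet[Chapter 8]{Kyp14}. Define an average over higher levels by
\begin{equation}\label{E.S}
Sf(y)=\int_0^\infty\phi e^{-\phi u}f(y+u)\,du=\phi e^{\phi y}\int_y^\infty e^{-\phi z}f(z)\,dz,\qquad y\ge0,
\end{equation}
and put $Z=SW$. In the notation of \citet{AvLaWo21}, $Z=(\phi/\gamma)Z_{\gamma,\delta}$. By \eqref{E.S}, $Z$ is continuously differentiable on $[0,\infty)$ with
\begin{equation}\label{E.Z}
Z'=\phi\,(Z-W)>0,
\end{equation}
where the inequality holds because $W$ is strictly increasing.

\section{Additional assumption for optimality}\label{S.assumption}

\begin{assumption}\label{A}
The function $W$ is continuously differentiable on $(0,\infty)$, and $W'$ is convex there.
\end{assumption}

This holds if the measure $\Upsilon(-dx)$ on $(0,\infty)$ has a completely monotone density \citep[Theorem 3]{Loe08}, which is the setting of \citet{AvLaWo21}. It holds more generally if the tail $x\mapsto\Upsilon(-\infty,-x)$ is log-convex on $(0,\infty)$, because $W$ then has a log-convex derivative \citep[Theorem 1.2]{LoRe10}. Assumption \ref{A} is in force from now on.

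Being convex, $W'$ is either non-increasing or tends to infinity. In the first case $W$ would grow at most linearly, and \eqref{E.W} would stay bounded as $\theta\downarrow\phi_\delta>0$, which is false. Hence $W'(x)\to\infty$ as $x\to\infty$. Writing $W(b+u)-W(b)=\int_0^uW'(b+s)\,ds$ in \eqref{E.Z} and using Tonelli's theorem, we get
\begin{equation}\label{E.Zprime}
Z'(b)=S(W')(b),\qquad b>0.
\end{equation}
So $Z'$ is also convex and tends to infinity.

\begin{lemma}\label{L.shape}
Suppose that $W'(y)<Z'(b)$ for some $0<y<b$. Then $W'(b)<Z'(b)$, and $Z'$ is strictly increasing on $[b,\infty)$.
\end{lemma}

\begin{proof}
If $W'(b)\ge Z'(b)$, then $W'(b)>W'(y)$, so the convex function $W'$ is strictly increasing on $[b,\infty)$. Then \eqref{E.Zprime} gives $Z'(b)>W'(b)$, a contradiction. Thus $Z''(b)=\phi(Z'(b)-W'(b))>0$, and the second claim follows from the convexity of $Z'$.
\end{proof}

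\section{Preliminary results}\label{S.prelim}

Let $\zeta$ be an exponential time of rate $\gamma+\delta$, independent of $Y$, and let $I=-\inf_{t\le\zeta}Y(t)$. The Wiener--Hopf factorisation states that $Y(\zeta)+I$ is independent of $I$ and exponentially distributed with rate $\phi$, and that
\begin{equation}\label{E.WH}
\E[e^{-\theta I}]=\frac{\gamma+\delta}{\phi}\,\frac{\theta-\phi}{\psi(\theta)-\gamma-\delta},\qquad\theta>\phi;
\end{equation}
see \citet[Theorem VI.5 and Section VII.1]{Ber96}. For $x\ge0$, define
\begin{align*}
Jf(x)&=\rho\,\E[f(x-I);\,I\le x],\\
Rf(x)&=\E_x\big[e^{-\delta T_1}f(X(T_1));\ X(t)\ge0\text{ for all }t\le T_1\big].
\end{align*}
Thus $Rf$ is the present value of receiving $f$ at the next decision time, unless ruin comes first. Note that $Jf(x)$ is the integral of $f$ against a measure \emph{on $[0,x]$ of mass less than one}.

\begin{lemma}\label{L.factor}
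We have $Rf=J(Sf)$ for every Borel function $f\ge0$, and $JZ=W$.
\end{lemma}

\begin{proof}
Since $\gamma e^{-\gamma t}e^{-\delta t}$ is $\rho$ times the density of $\zeta$, we have $Rf(x)=\rho\,\E[f(x+Y(\zeta));\,I\le x]$. Conditioning on $I$ gives the first identity. For $\theta>\phi$, Tonelli's theorem and \eqref{E.W} give
\[
\int_0^\infty e^{-\theta y}Z(y)\,dy=\frac{\phi}{\theta-\phi}\Big(\frac1\gamma-\frac1{\psi(\theta)-\delta}\Big)
=\frac\phi\gamma\,\frac{\psi(\theta)-\gamma-\delta}{\theta-\phi}\,\frac1{\psi(\theta)-\delta}.
\]
The Laplace transform of the convolution $JZ$ is this quantity times $\rho\,\E[e^{-\theta I}]$, which is $1/(\psi(\theta)-\delta)$ by \eqref{E.WH}. Both $JZ$ and $W$ are right-continuous on $[0,\infty)$, so they coincide.
\end{proof}

Together, the two identities say that $RW=W$, a form of the well-known martingale property of $W$. Undiscounted versions of $Z=SW$ and $W=JZ$ are in \citet[Proposition 1]{AlIv17}.

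\section{Verification lemma}\label{S.ver}

In the next lemma, $H$ stands for the value just before a decision and $V$ for the value just after it. No smoothness is required of either.

\begin{lemma}\label{L.ver}
Let $H$ be a Borel function on $[0,\infty)$ with $0\le H(x)\le C(1+x)$ for some constant $C$, and let $V=RH$. Consider the inequality
\begin{equation}\label{E.Bellman}
r(\xi)+V(x-\xi)\le H(x).
\end{equation}
\begin{enumerate}
\item If \eqref{E.Bellman} holds whenever $0\le\xi\le x$, then $v_\kappa\le V$.
\item If \eqref{E.Bellman} is an equality for every $x\ge0$ when $\xi=(x-b_l)1_{\{x\ge b_u\}}$, then $V_\kappa(\cdot\,;\pi_{b_u,b_l})=V$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{L.factor}, $0\le V(x)\le C(1+x+1/\phi)$. For $\pi\in\Pi$, put $M_i=\E_x[e^{-\delta T_i}V(X^\pi(T_i));\,T_i\le\tau^\pi]$, so that $M_0=V(x)$. In the first case, the strong Markov property at $T_{i-1}$ and \eqref{E.Bellman} give
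\[
M_{i-1}=\E_x[e^{-\delta T_i}H(U_i);\,T_i\le\tau^\pi]\ \ge\ \E_x[e^{-\delta T_i}r(\xi_i);\,T_i\le\tau^\pi]+M_i .
\]
All terms are finite, by induction. Summing over $i\le n$, dropping $M_n\ge0$ and letting $n\to\infty$ yields $V(x)\ge V_\kappa(x;\pi)$.

In the second case, the display holds with equality for $\pi=\pi_{b_u,b_l}$. As $X^\pi(T_n)\le b_u$ for $n\ge1$, we also have $M_n\le\rho^n\sup_{[0,b_u]}V\to0$.
\end{proof}

\section{Value function and the choice of $(b_u,b_l)$}\label{S.value}

\subsection{The value of a periodic $(b_u,b_l)$ strategy}

Given a pair $(b_u,b_l)$, define
\begin{equation}\label{E.H}
c=\frac{b_u-b_l-\kappa+1/\phi}{Z(b_u)-W(b_l)}>0,\qquad
H(x)=\begin{cases}cW(x),&0\le x<b_u,\\ cW(b_l)+x-b_l-\kappa,&x\ge b_u,\end{cases}\qquad V=RH.
\end{equation}

\begin{lemma}\label{L.value}
We have
\begin{equation}\label{E.SH}
SH=cZ\ \text{ on }[0,b_u],\qquad SH=H+1/\phi\ \text{ on }[b_u,\infty).
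\end{equation}
Moreover, $V=cW$ on $[0,b_u]$, and $V=V_\kappa(\cdot\,;\pi_{b_u,b_l})$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
The second part of \eqref{E.SH} holds because $H$ has slope one on $[b_u,\infty)$. By the choice of $c$, it gives $SH(b_u)=cZ(b_u)$. Since $H-cW$ vanishes on $[0,b_u)$, \eqref{E.S} shows that
\[
S(H-cW)(y)=e^{-\phi(b_u-y)}\,S(H-cW)(b_u)=0,\qquad 0\le y\le b_u,
\]
which is the first part. Hence $V=J(SH)=cJZ=cW$ on $[0,b_u]$, by Lemma \ref{L.factor}. It follows that $H(x)=V(x)$ for $x<b_u$ and $H(x)=r(x-b_l)+V(b_l)$ for $x\ge b_u$. Part 2 of Lemma \ref{L.ver} now applies.
\end{proof}

\subsection{Existence and uniqueness of the barriers}

As in \citet{AvLaWo21}, we look for a pair whose value function satisfies
\begin{gather}
V(b_u)=V(b_l)+b_u-b_l-\kappa,\tag{C1}\label{C1}\\
V'(b_l)=1\ \text{ if }b_l>0,\qquad V'(0+)\le1\ \text{ if }b_l=0.\tag{C2}\label{C2}
\end{gather}
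Condition \eqref{C1} is their smoothness condition. For $b\ge0$ and $y>0$, put
\begin{equation}\label{E.Gamma}
g_b(y)=1-\frac{W'(y)}{Z'(b)},\qquad \Gamma(b)=\int_0^b\max\{g_b(y),0\}\,dy .
\end{equation}

\begin{lemma}\label{L.barriers}
Exactly one pair $(b_u^*,b_l^*)$ satisfies \eqref{C1} and \eqref{C2}. The level $b_u^*$ is the unique root of $\Gamma(b)=\kappa$, and
\begin{equation}\label{E.bl}
(b_l^*,b_u^*]=\{y\in(0,b_u^*]:W'(y)<Z'(b_u^*)\}.
\end{equation}
For this pair, $c=1/Z'(b_u^*)$, and $Z'$ is increasing on $[b_u^*,\infty)$.
\end{lemma}

\begin{proof}
The integrand in \eqref{E.Gamma} lies in $[0,1]$, so $\Gamma$ is continuous, with $\Gamma(0)=0$. Since $Z'(b)\to\infty$, Fatou's lemma gives $\Gamma(b)\to\infty$. Suppose that $\Gamma(b)>0$. By Lemma \ref{L.shape}, $g_b(b)>0$ and $Z'$ is increasing on $[b,\infty)$. Therefore
\[
\Gamma(b')\ge\int_0^{b'}\max\{g_b(y),0\}\,dy>\Gamma(b),\qquad b'>b.
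\]
Hence $\Gamma(b)=\kappa$ has exactly one root.

Still assuming $\Gamma(b)>0$, recall that $g_b$ is concave with $g_b(b)>0$. If it is positive throughout $(0,b]$, put $a(b)=0$. Otherwise it has a single zero $a(b)$ in $(0,b)$, at which its sign changes from negative to positive, and $g_b(0+)<0$. In both cases $\int_{a(b)}^bg_b(y)\,dy=\Gamma(b)$, and $a(b)$ is the only $a\in[0,b)$ such that
\begin{equation}\label{E.a}
g_b(a)=0\ \text{ if }a>0,\qquad g_b(0+)\ge0\ \text{ if }a=0.
\end{equation}

Now take any pair. By \eqref{E.Z} and \eqref{E.H}, $c$ is the unique solution of the linear equation
\[
b_u-b_l-\kappa-c\,\big(W(b_u)-W(b_l)\big)=\big(cZ'(b_u)-1\big)/\phi .
\]
Condition \eqref{C1} says that the left side vanishes. Hence
\[
\eqref{C1}\iff c=\frac1{Z'(b_u)}\iff\int_{b_l}^{b_u}g_{b_u}(y)\,dy=\kappa .
\]
When these hold, $\Gamma(b_u)\ge\kappa>0$, and \eqref{C2} is \eqref{E.a} with $(a,b)=(b_l,b_u)$. So \eqref{C1} and \eqref{C2} together are equivalent to $\Gamma(b_u)=\kappa$ and $b_l=a(b_u)$. These two levels do satisfy $b_u\ge b_l+\kappa$, because $g_{b_u}\le1$.
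\end{proof}

\begin{remark}\label{R.same}
\citet[Section 7.1]{AvLaWo21} select a pair $(b_u,0)$ satisfying \eqref{C1} if it has $V'(0+)\le1$, and otherwise a pair satisfying \eqref{C1} and $V'(b_l)=1$. Any pair selected in this way satisfies \eqref{C1} and \eqref{C2}, so it is $(b_u^*,b_l^*)$. Conversely, $(b_u^*,b_l^*)$ is selected, because uniqueness excludes the first alternative when $b_l^*>0$.
\end{remark}

\section{The value function beyond the upper barrier}\label{S.key}

At a decision time with surplus $x\ge b_u$, paying down to $b_l$ is worth $H(x)$ and waiting is worth $V(x)$. The next lemma compares the two.

\begin{lemma}\label{L.key}
Suppose that $c=1/Z'(b_u)$ and that $Z'$ is non-decreasing on $[b_u,\infty)$. Then $V\le H$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
On $[0,b_u)$ we have $V=H$. Fix $x\ge b_u$, put $c_x=1/Z'(x)\le c$, and let $D=SH-c_xZ$. By \eqref{E.SH},
\[
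D=(c-c_x)Z\ \text{ on }[0,b_u],\qquad D'=1-Z'/Z'(x)\ge0\ \text{ on }(b_u,x).
\]
So the continuous function $D$ is non-negative and non-decreasing on $[0,x]$, and therefore $JD(x)\le D(x)$. By \eqref{E.Z}, $c_xZ(x)=c_xW(x)+1/\phi$. Lemma \ref{L.factor} and \eqref{E.SH} now give
\[
V(x)-c_xW(x)=JD(x)\le D(x)=H(x)+1/\phi-c_xZ(x)=H(x)-c_xW(x).\qedhere
\]
\end{proof}

\section{Optimality}\label{S.opt}

\begin{theorem}\label{T.main}
Let $\gamma,\delta,\kappa>0$, and suppose that Assumption \ref{A} holds, as it does when the L\'evy measure has a completely monotone density or a log-convex tail. Then exactly one pair $(b_u^*,b_l^*)$ satisfies \eqref{C1} and \eqref{C2}, and the corresponding periodic strategy is optimal:
\[
V_\kappa(x;\pi_{b_u^*,b_l^*})=v_\kappa(x),\qquad x\ge0.
\]
\end{theorem}

\begin{proof}
Lemma \ref{L.barriers} provides the unique pair. Let $H$ and $V$ be given by \eqref{E.H} for this pair. Then $V=V_\kappa(\cdot\,;\pi_{b_u^*,b_l^*})$ by Lemma \ref{L.value}, and $V\le H$ by Lemmas \ref{L.barriers} and \ref{L.key}. The latter is \eqref{E.Bellman} for $\xi=0$.

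By \eqref{C1}, $H$ is continuous. The function $1-H'$ equals $g_{b_u^*}$ on $(0,b_u^*)$ and vanishes on $(b_u^*,\infty)$. Hence, for $0<\xi\le x$,
\[
\xi+V(x-\xi)-H(x)\ \le\ \xi+H(x-\xi)-H(x)=\int_{x-\xi}^x\big(1-H'(y)\big)\,dy\ \le\ \Gamma(b_u^*)=\kappa .
\]
This is \eqref{E.Bellman} for $\xi>0$. Part 1 of Lemma \ref{L.ver} gives $v_\kappa\le V$.
\end{proof}

In view of Remark \ref{R.same}, this contains Theorem 9.1 and Corollary 9.2 of \citet{AvLaWo21}. The proof also gives the optimal value function: $v_\kappa=W/Z'(b_u^*)$ on $[0,b_u^*]$, and $v_\kappa=J(SH)$ everywhere, with $SH$ as in \eqref{E.SH}.

\section{Convergence result when $\kappa\downarrow0$}\label{S.conv}

The function $\Gamma$ does not depend on $\kappa$, which makes the limit easy to take. Put $b^*=\inf\{b>0:\Gamma(b)>0\}$. By Lemma \ref{L.shape} and the continuity of $W'$, we have $\Gamma(b)>0$ if and only if $Z''(b)>0$. In the completely monotone case, $b^*$ is therefore the barrier of \citet{NoPeYaYa18}. In that case the first part below is the convergence result of \citet[Section 10]{AvLaWo21}, and the second is the optimality theorem of \citet{NoPeYaYa18}.

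\begin{corollary}
Suppose that Assumption \ref{A} holds.
\begin{enumerate}
\item As $\kappa\downarrow0$, we have $b_u^*\downarrow b^*$ and $b_l^*\uparrow b^*$, the latter not necessarily strictly.
\item For $\kappa=0$, the periodic barrier strategy $\pi_{b^*,b^*}$ is optimal.
\end{enumerate}
\end{corollary}

\begin{proof}
By the proof of Lemma \ref{L.barriers}, $\Gamma(b^*)=0$, and both $\Gamma$ and $Z'$ are continuous and strictly increasing on $[b^*,\infty)$. Thus $b_u^*\downarrow b^*$. The sets \eqref{E.bl} shrink, so $b_l^*$ rises to a limit $a\le b^*$. Suppose that $a<b^*$. Then $W'\le Z'(b^*)$ on $(a,b^*)$, and $\Gamma(b^*)=0$ forces equality there. A convex function that is constant on an interval is minimal there, so $W'\ge Z'(b^*)$ everywhere. As $W'$ tends to infinity, this contradicts \eqref{E.Zprime} at $b^*$.

For the second part, note that Lemmas \ref{L.ver}, \ref{L.value} and \ref{L.key} do not use $\kappa>0$. With $\kappa=0$ and $b_u=b_l=b^*$, the function $H$ is continuous, $c=1/Z'(b^*)$ by \eqref{E.Z}, and $\Gamma(b^*)=\kappa$. The verification of \eqref{E.Bellman} in the proof of Theorem \ref{T.main} applies unchanged.
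\end{proof}

\section{Illustration}\label{S.example}

Take the Brownian motion with drift given by $\psi(\theta)=\theta^2+\theta$, and let $\delta=2$ and $\gamma=10$. Then $\phi=3$,
\[
W(x)=\tfrac13\big(e^{x}-e^{-2x}\big),\qquad Z'(x)=\tfrac12e^{x}+\tfrac25e^{-2x},\qquad b^*=\tfrac13\log\tfrac85\approx0.157.
\]
By \eqref{E.bl}, the lower barrier is zero exactly when $Z'(b_u^*)\ge W'(0+)=1$. The positive root of $Z'(b)=1$ is $b_0\approx0.550$, and $\Gamma(b_0)=b_0-W(b_0)\approx0.083$. As $\kappa$ grows from zero, the barriers thus move apart from $b^*$, and the lower one reaches zero at $\kappa=\Gamma(b_0)$. For higher costs, the first dividend liquidates the company.

\section{Conclusion}\label{S.concl}

We have reproved the optimality of a periodic $(b_u,b_l)$ strategy for a spectrally negative L\'evy surplus with Poissonian decision times and a fixed transaction cost, assuming that $W'$ is convex. Optimality rests on two inequalities. Waiting is never better than the candidate, because $Z'$ increases beyond $b_u^*$. No other payment is better either, because the gain from a payment is at most the area $\Gamma(b_u^*)$, which equals its cost. Complete monotonicity enters neither inequality, and so the result extends to log-convex L\'evy tails.

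\end{document}
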